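\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\LF}{L^{2}_{\mathbb{F}}}
\newcommand{\cA}{\mathcal{A}_{\Theta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dN}{\mathbf{z}\cdot d\widetilde{\mathbf{N}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A least-squares proof of the solvability theorem for regime-switching
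stochastic linear-quadratic problems in infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider an indefinite stochastic linear-quadratic (SLQ) problem in infinite
horizon. Its coefficient matrices are functions of a time-homogeneous
finite-state Markov chain, and its inhomogeneous terms, controls and states are
square integrable. For stabilizable systems, Wu, Li and Zhang showed that three
properties are equivalent: open-loop solvability at all initial pairs,
closed-loop solvability, and the existence of a static stabilizing solution of
coupled algebraic Riccati equations (CAREs) together with a solution of a
backward stochastic differential equation (BSDE) that satisfies a range
condition. We give a short proof of this theorem, including the formulas for the
optimal strategies and the value function. The feedback is the least-squares fit
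of finitely many optimal controls of the homogeneous problem to their own
states. Orthogonality of the residual is the key to both its stability and its
optimality. The proof uses no differential Riccati equation, regularization of
the cost, dynamic programming or semidefinite duality.

\section{Introduction}\label{sec:intro}

On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $W$ be a
one-dimensional Brownian motion and $\alpha$ an independent right-continuous
Markov chain on $\cS=\{1,\dots,L\}$ with constant generator $(\pi_{ij})$. Their
augmented natural filtration is $\mathbb F$. To treat all initial regimes on one
space, we let each event $\{\alpha_0=i\}$ have positive probability, and write
$\mathbb P_i$ and $\E_i$ for conditioning on it. Every statement about an initial
pair $(x,i)\in\R^n\times\cS$ is understood under $\mathbb P_i$. The space of
progressively measurable $\R^k$-valued processes $f$ with
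$\E\int_0^\infty|f|^2dt<\infty$ is $\LF(\R^k)$, or simply $\LF$, and
\[
(f,g)_i=\E_i\int_0^\infty\ip{f(t)}{g(t)}\,dt,\qquad \|f\|_i^2=(f,f)_i .
\]
We write $\Sn$ for the symmetric $n\times n$ matrices, $M^\dagger$ and
$\mathcal R(M)$ for the pseudoinverse and range of a matrix $M$, and
$\cD(\mathbb B)$ for the set of maps $\cS\to\mathbb B$. Operations and
inequalities between such maps are taken regime by regime. When such a map
multiplies a process, it is evaluated at $\alpha_t$. Thus $AX$ stands for
$A(\alpha_t)X(t)$.

The state equation and the cost functional are
\begin{gather}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\quad \alpha_0=i,
\label{state}\\
J(x,i;u)=(QX,X)_i+2(SX,u)_i+(Ru,u)_i+2(q,X)_i+2(\rho,u)_i .\label{cost}
\end{gather}
Throughout, $A,C\in\cD(\R^{n\times n})$, $B,D,S^\top\in\cD(\R^{n\times m})$,
$Q\in\cD(\Sn)$, $R\in\cD(\mathbb S^m)$, $b,\sigma,q\in\LF(\R^n)$ and
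$\rho\in\LF(\R^m)$. No sign condition is placed on the weights. The admissible
set $\Uad(x,i)$ consists of those $u\in\LF(\R^m)$ whose state $X$ lies in
$\LF(\R^n)$.

\medskip
\noindent\textbf{Problem (M-SLQ).} Given $(x,i)$, minimize $J(x,i;u)$ over
$u\in\Uad(x,i)$.
\medskip

The infimum is denoted by $V(x,i)$. A superscript $0$, as in $J^0$, $V^0$ and
$\Uad^0$, refers to the homogeneous problem, in which $b,\sigma,q,\rho$ vanish.

SLQ control goes back to Wonham \cite{Wonham}, and indefinite control weights to
Chen, Li and Zhou \cite{CLZ}. Ait Rami and Zhou \cite{AZ} and Yao, Zhang and Zhou
\cite{YZZ} studied homogeneous infinite-horizon problems by linear matrix
inequalities and semidefinite programming, and Li, Zhou and Ait Rami \cite{LZA}
added Markovian switching. Sun, Li and Yong \cite{SLY} showed that on a finite
horizon an open-loop solvable problem need not be closed-loop solvable. Sun and
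Yong \cite{SY} proved that the two notions agree in infinite horizon when there
is one regime. The extension to Problem (M-SLQ) is the main theorem of Wu, Li and
Zhang \cite[Section 5]{WLZ}. It is restated below as Theorem~\ref{thm:main}, and
our purpose is to give it a simpler proof.

The hard step is to construct a feedback from open-loop optimal controls. In
\cite{SY,WLZ} one reduces to a stable system, replaces $R$ by $R+\varepsilon I$,
invokes the finite-horizon theory of indefinite Riccati equations, and lets the
horizon tend to infinity. One then bounds the gains uniformly in $\varepsilon$,
extracts a limit, and checks that the limit still stabilizes. Mei, Wang, Wei and
Yong \cite{MWWY} also use regularization for a mean-field version. For a
homogeneous model with state jumps, Ding, Wu, Xiong and Zhang \cite{DWXZ} derive
the CAREs by dynamic programming, but they start from an optimal feedback. Our
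proof differs from that of \cite{WLZ} as follows.
\begin{itemize}
\item The gain comes from one orthogonal projection onto a finite-dimensional
space, and It\^o's formula shows that it stabilizes
(Proposition~\ref{prop:fit}).
\item The solution of the CAREs is obtained from the linear Lyapunov equation of
this gain. Orthogonality and a needle variation at time zero give the remaining
conditions (Proposition~\ref{prop:key}). These two propositions replace the
whole chain of steps described above.
\item The a priori estimate for the BSDE follows from the forward estimate by
duality (Lemma~\ref{lem:bsde}). It replaces the weighted energy computation of
\cite{WLZ}.
\item One identity for the cost (Lemma~\ref{lem:cost}) serves for necessity,
sufficiency and both representation formulas.
\end{itemize}

Several ingredients are familiar. Recovering a gain from second moments of the
state and the control is the standard change of variables in the semidefinite
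approach \cite{BEFB,AZ,YZZ}. For its interpretation through covariances and
occupation measures, see \cite{Gattami,KS,Bamieh}. Comparing costs through the
Lyapunov equation of a stabilizer underlies Kleinman's iteration
\cite{Kleinman}. Duality is a customary way to estimate linear BSDEs, and the
truncation in Lemma~\ref{lem:bsde} is that of \cite{SYZ,WLZ}. Our auxiliary
lemmas and the final completion of squares have counterparts in \cite{SY,WLZ},
and all are proved here. What we add is the use of the second-moment gain on the
given open-loop optimal controls, with a direct proof of its optimality for
indefinite and possibly singular costs.

Section~\ref{sec:stab} treats linear forward and backward equations.
Section~\ref{sec:adm} constructs the gain, and Section~\ref{sec:open} proves its
optimality. Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:ex} gives an example.

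\section{Stability and linear equations in infinite horizon}\label{sec:stab}

For $\Theta\in\cD(\R^{m\times n})$ put $A_\Theta=A+B\Theta$ and
$C_\Theta=C+D\Theta$. Given $f,g\in\LF(\R^n)$, the equation
\begin{equation}\label{sde}
dX=(A_\Theta X+f)\,dt+(C_\Theta X+g)\,dW,\qquad X(0)=x,
\end{equation}
has a unique continuous solution, and $\E\sup_{t\le T}|X(t)|^2<\infty$ for
$T<\infty$.

\begin{definition}
We call $\Theta$ a \emph{stabilizer} if, for $f=g=0$ and every $(x,i)$, the
solution of \eqref{sde} belongs to $\LF$. The system is
\emph{$L^2$-stabilizable} if it has a stabilizer.
\end{definition}

Define a linear operator on the finite-dimensional space $\cD(\Sn)$ by
\[
(\cA G)(i)=\big(GA_\Theta+A_\Theta^\top G+C_\Theta^\top GC_\Theta\big)(i)
+\sum_{j}\pi_{ij}G(j).
\]
For any $\Theta$ and $G\in\cD(\Sn)$, It\^o's formula gives
\begin{equation}\label{ito}
\E_i\ip{G(\alpha_T)X(T)}{X(T)}=\ip{G(i)x}{x}
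+\E_i\int_0^T\!\big[\ip{(\cA G)X+2Gf+2C_\Theta^\top Gg}{X}+\ip{Gg}{g}\big]dt .
\end{equation}
The same computation with the time-dependent weight $e^{(T-t)\cA}G$ gives
\begin{equation}\label{semigroup}
\E_i\ip{G(\alpha_T)X(T)}{X(T)}=\ip{(e^{T\cA}G)(i)x}{x}\qquad\text{if }f=g=0 .
\end{equation}
In particular, $G\ge0$ implies $e^{T\cA}G\ge0$.

In every use of It\^o's formula in this paper, both factors have
square-integrable suprema on bounded intervals. The stochastic integrals
therefore have mean zero, by the Burkholder--Davis--Gundy inequality. If both
factors also lie in $\LF$, the expected terminal term is an integrable function
of $T$, so it tends to zero along a sequence $T\to\infty$. We may then take
$T=\infty$ and omit that term.

\begin{lemma}\label{lem:forward}
Let $\Theta$ be a stabilizer.
\begin{enumerate}
\item[(i)] For each $G\in\cD(\Sn)$ there is $P\in\cD(\Sn)$ with $\cA P+G=0$. If
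$G\ge0$, one can take $P\ge0$.
\item[(ii)] The solution of \eqref{sde} satisfies
$\|X\|_i^2\le c\,(|x|^2+\|f\|_i^2+\|g\|_i^2)$, with $c$ independent of
$x,i,f,g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{semigroup} and polarization, $t\mapsto e^{t\cA}G$ is integrable on
$[0,\infty)$. Let $P$ be its integral. In the identity
$\cA\int_0^Te^{t\cA}G\,dt=e^{T\cA}G-G$, let $T\to\infty$ along a sequence for
which $e^{T\cA}G\to0$.

(ii) Use \eqref{ito} with a weight $G\ge0$ such that $\cA G=-I$. The left side
is nonnegative, so Young's inequality yields
\[
\E_i\int_0^T|X|^2dt\le\tfrac12\,\E_i\int_0^T|X|^2dt
+c\,(|x|^2+\|f\|_i^2+\|g\|_i^2).
\]
Rearrange and let $T\to\infty$.
\end{proof}

Let $N_j$ count the jumps of $\alpha$ into $j$. Its intensity is
$\lambda_j(t)=\sum_{i\ne j}\pi_{ij}\mathbf 1_{\{\alpha_{t-}=i\}}$. Put
$\widetilde N_j=N_j-\int_0^\cdot\lambda_j\,dt$ and
$\dN=\sum_jz_j\,d\widetilde N_j$. For $\varphi\in\LF(\R^n)$, consider
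\begin{equation}\label{bsde}
d\eta=-(A_\Theta^\top\eta+C_\Theta^\top\zeta+\varphi)\,dt+\zeta\,dW+\dN .
\end{equation}
An \emph{$L^2$-stable adapted solution} of a BSDE of this form is a triple
$(\eta,\zeta,\mathbf z)$ satisfying it on $[0,\infty)$, with
$\eta,\zeta,z_j\in\LF(\R^n)$ and $z_j$ predictable. Note that $\eta(0)$ is a
function of $\alpha_0$ and hence bounded. We set $z_j=0$ where $\lambda_j=0$,
which does not change the stochastic integral. Since $\lambda_j$ takes finitely
many values, we then have $\|z_j\|_i\le c\|\lambda_j^{1/2}z_j\|_i$.

We use one standard fact about BSDEs. On a bounded interval $[0,T]$, equation
\eqref{bsde} with $\eta(T)=0$ has an adapted solution, with $z_j$ predictable,
such that
\[
\E\sup_{t\le T}|\eta(t)|^2
+\E\int_0^T\Big(|\zeta|^2+\sum_j\lambda_j|z_j|^2\Big)dt<\infty .
\]
This is the existence theorem for Lipschitz BSDEs \cite[Section 5]{EPQ},
combined with the representation of square-integrable $\mathbb F$-martingales by
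integrals against $W$ and the $\widetilde N_j$ (see, e.g., \cite{DH}). It
requires no stability.

\begin{lemma}\label{lem:bsde}
Let $\Theta$ be a stabilizer. Then \eqref{bsde} has an $L^2$-stable adapted
solution. Any such solution and any solution $X$ of \eqref{sde} satisfy
\begin{equation}\label{dual}
(\varphi,X)_i=\E_i\ip{\eta(0)}{x}+(\eta,f)_i+(\zeta,g)_i .
\end{equation}
\end{lemma}

\begin{proof}
The drift of $\ip{\eta}{X}$ is $-\ip{\varphi}{X}+\ip{\eta}{f}+\ip{\zeta}{g}$,
which gives \eqref{dual}. Choose $x=0$, $f=\eta$ and $g=\zeta$ there. By
Lemma~\ref{lem:forward}(ii),
\[
\|\eta\|_i^2+\|\zeta\|_i^2=(\varphi,X)_i
\le c\,\|\varphi\|_i\big(\|\eta\|_i^2+\|\zeta\|_i^2\big)^{1/2}.
\]
It\^o's formula for $|\eta|^2$ gives
\[
\E_i|\eta(0)|^2+\|\zeta\|_i^2+\sum_j\|\lambda_j^{1/2}z_j\|_i^2
=2(\eta,A_\Theta^\top\eta+C_\Theta^\top\zeta+\varphi)_i .
\]
Hence every $L^2$-stable adapted solution obeys
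\begin{equation}\label{apriori}
\E_i|\eta(0)|^2+\|\eta\|_i^2+\|\zeta\|_i^2+\sum_j\|z_j\|_i^2
\le c\,\|\varphi\|_i^2,\qquad i\in\cS .
\end{equation}

For existence, solve \eqref{bsde} on $[0,k]$ with terminal value zero and extend
the solution by zero. This gives an $L^2$-stable adapted solution
$(\eta^k,\zeta^k,\mathbf z^k)$ for the datum $\varphi\mathbf 1_{[0,k]}$. By
\eqref{apriori} applied to differences,
$(\eta^k(0),\eta^k,\zeta^k,\mathbf z^k)$ is a Cauchy sequence. Each term of the
integrated equation thus converges in $L^2(\Omega)$, uniformly on bounded time
intervals, and the limit solves \eqref{bsde}.
\end{proof}

\section{Admissible controls and stabilizers}\label{sec:adm}

For $\Theta\in\cD(\R^{m\times n})$ and $\nu\in\LF(\R^m)$, let
$X_\Theta(\cdot;x,i,\nu)$ solve \eqref{sde} with $f=B\nu+b$ and
$g=D\nu+\sigma$. It is the state of \eqref{state} under $u=\Theta X+\nu$.

\begin{definition}
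Problem (M-SLQ) is \emph{open-loop solvable} if $J(x,i;\cdot)$ has a minimizer
in $\Uad(x,i)$ for every $(x,i)$. A pair $(\Theta,\nu)$ is a \emph{closed-loop
strategy} if $X_\Theta(\cdot;x,i,\nu)\in\LF$ for every $(x,i)$. The strategy is
\emph{optimal} if $\Theta X_\Theta(\cdot;x,i,\nu)+\nu$ is such a minimizer for
every $(x,i)$. The problem is \emph{closed-loop solvable} if an optimal strategy
exists.
\end{definition}

\begin{lemma}\label{lem:adm}
A pair $(\Theta,\nu)$ is a closed-loop strategy if and only if $\Theta$ is a
stabilizer. For any stabilizer $\Theta$,
\[
\Uad(x,i)=\{\Theta X_\Theta(\cdot;x,i,\nu)+\nu:\ \nu\in\LF(\R^m)\}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:forward}(ii) gives the ``if'' part and the inclusion $\supseteq$.
The difference $X_\Theta(\cdot;x,i,\nu)-X_\Theta(\cdot;0,i,\nu)$ solves
\eqref{sde} with $f=g=0$, which gives the ``only if'' part. For an admissible
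$u$ with state $X$, take $\nu=u-\Theta X$.
\end{proof}

We now construct the gain. Let $e_1,\dots,e_n$ be the coordinate vectors of
$\R^n$. For families of square-integrable processes indexed by
$(k,i)\in\{1,\dots,n\}\times\cS$, we use the inner product
\[
[F,H]=\sum_{k,i}(F_{ki},H_{ki})_i .
\]

\begin{proposition}\label{prop:fit}
For each $(k,i)$, let $u_{ki}\in\Uad^0(e_k,i)$ and let $X_{ki}$ be its state in
the homogeneous system. There is a stabilizer $\Theta$ such that the residuals
$\nu_{ki}=u_{ki}-\Theta X_{ki}$ satisfy
\begin{equation}\label{orth}
[\Lambda X,\nu]=0\qquad\text{for all }\Lambda\in\cD(\R^{m\times n}).
\end{equation}
\end{proposition}

\begin{proof}
The families $\Lambda X=(\Lambda X_{ki})$ form a finite-dimensional space. Let
$\Theta X$ be the orthogonal projection of $u=(u_{ki})$ onto it. Then
\eqref{orth} holds, and it remains to show that $\Theta$ stabilizes.

The process $X_{ki}$ lies in $\LF$ and solves \eqref{sde} with $x=e_k$,
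$f=B\nu_{ki}$ and $g=D\nu_{ki}$. Take $T=\infty$ in \eqref{ito} and sum over
$(k,i)$. For every $G\in\cD(\Sn)$ we get
\[
0=\sum_i\tr G(i)+[(\cA G)X,X]+2\,[(B^\top G+D^\top GC_\Theta)X,\nu]
+[GD\nu,D\nu].
\]
The third term is zero by \eqref{orth}, and the fourth is nonnegative if
$G\ge0$. Choosing $G=G_s:=e^{s\cA}I\ge0$, we obtain
\[
\sum_i\tr G_s(i)\le-[(\cA G_s)X,X]=-\frac{d}{ds}[G_sX,X].
\]
Since $G_0=I$ and $[G_sX,X]\ge0$, integration gives
$\int_0^\infty\sum_i\tr G_s(i)\,ds\le[X,X]<\infty$. By \eqref{semigroup}, the
solution $Y$ of \eqref{sde} with $f=g=0$ satisfies
$\E_i|Y(s)|^2=\ip{G_s(i)x}{x}\le|x|^2\tr G_s(i)$. Hence $Y\in\LF$ for every
$(x,i)$.
\end{proof}

\section{Consequences of open-loop solvability}\label{sec:open}

To $P\in\cD(\Sn)$ we attach the following maps on $\cS$, with $P$ suppressed
from the notation:
\begin{gather*}
\cM(i)=\big(PA+A^\top P+C^\top PC+Q\big)(i)+\sum_j\pi_{ij}P(j),\\
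\cL=PB+C^\top PD+S^\top,\qquad \cN=R+D^\top PD .
\end{gather*}
Put $Q_\Theta=Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta$. Expanding
$A_\Theta$ and $C_\Theta$ gives
\begin{equation}\label{expand}
\cA P+Q_\Theta=\cM+\cL\Theta+\Theta^\top\cL^\top+\Theta^\top\cN\Theta .
\end{equation}
Given also a triple $(\eta,\zeta,\mathbf z)$, we write
\begin{align}
\widetilde\rho&=B^\top\eta+D^\top\zeta+D^\top P\sigma+\rho,\label{rho}\\
\kappa(x,i)&=\ip{P(i)x}{x}+2\E_i\ip{\eta(0)}{x}+(P\sigma,\sigma)_i
+2(\eta,b)_i+2(\zeta,\sigma)_i .\notag
\end{align}

\begin{lemma}\label{lem:cost}
Let $\Theta$ be a stabilizer, let $\cA P+Q_\Theta=0$, and put
$K=\cL^\top+\cN\Theta$. Let $(\eta,\zeta,\mathbf z)$ be an $L^2$-stable adapted
solution of \eqref{bsde} with
\begin{equation}\label{phi}
\varphi=Pb+C_\Theta^\top P\sigma+q+\Theta^\top\rho .
\end{equation}
Then, for $\nu\in\LF(\R^m)$ and $X=X_\Theta(\cdot;x,i,\nu)$,
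\begin{equation}\label{identity}
J(x,i;\Theta X+\nu)=\kappa(x,i)+(\cN\nu+2KX+2\widetilde\rho,\,\nu)_i .
\end{equation}
For the homogeneous problem one may take $(\eta,\zeta,\mathbf z)=0$, so that
\begin{equation}\label{identity0}
J^0(x,i;\Theta X+\nu)=\ip{P(i)x}{x}+(\cN\nu+2KX,\,\nu)_i .
\end{equation}
\end{lemma}

\begin{proof}
Substituting $u=\Theta X+\nu$ in \eqref{cost} gives
\[
J=(Q_\Theta X,X)_i+\big(R\nu+2(S+R\Theta)X+2\rho,\,\nu\big)_i
+2(q+\Theta^\top\rho,X)_i .
\]
Let $f=B\nu+b$ and $g=D\nu+\sigma$. By \eqref{ito} with $G=P$ and $T=\infty$,
\[
(Q_\Theta X,X)_i=\ip{P(i)x}{x}+2(Pf+C_\Theta^\top Pg,X)_i+(Pg,g)_i .
\]
Since $K=B^\top P+D^\top PC_\Theta+S+R\Theta$, these two equations combine into
\[
J=\ip{P(i)x}{x}+(P\sigma,\sigma)_i
+(\cN\nu+2KX+2D^\top P\sigma+2\rho,\,\nu)_i+2(\varphi,X)_i .
\]
Now evaluate $(\varphi,X)_i$ by \eqref{dual}.
\end{proof}

\begin{lemma}\label{lem:hom}
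If Problem (M-SLQ) is open-loop solvable, then the homogeneous problem is
open-loop solvable and $V^0(0,i)=0$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$, and let $u_x$ be optimal at $(x,i)$, with state $X_x$. Let
$w\in\Uad^0(0,i)$ have homogeneous state $Y$. For $s\in\R$, the control
$u_x+sw$ is admissible and
\[
0\le J(x,i;u_x+sw)-J(x,i;u_x)=2s\,\ell_x(w)+s^2J^0(0,i;w),
\]
where $\ell_x(w)=(QX_x+S^\top u_x+q,Y)_i+(SX_x+Ru_x+\rho,w)_i$. Hence
$\ell_x(w)=0$ and $J^0(0,i;w)\ge0$. In particular $V^0(0,i)=0$. The control
$u=u_x-u_0$ has homogeneous state $X_x-X_0$, and
$\Uad^0(x,i)=u+\Uad^0(0,i)$. It is optimal because
\[
J^0(x,i;u+w)-J^0(x,i;u)=2\ell_x(w)-2\ell_0(w)+J^0(0,i;w)\ge0 .\qedhere
\]
\end{proof}

The next proposition is the main step of the proof.

\begin{proposition}\label{prop:key}
If Problem (M-SLQ) is open-loop solvable, there are a stabilizer $\Theta$ and
$P\in\cD(\Sn)$ such that
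\begin{equation}\label{key}
\cA P+Q_\Theta=0,\qquad \cL^\top+\cN\Theta=0,\qquad \cN\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:hom}, we can choose an optimal control $u_{ki}$ of the
homogeneous problem at each $(e_k,i)$. Let $\Theta$ be the stabilizer that
Proposition~\ref{prop:fit} assigns to these controls. By
Lemma~\ref{lem:forward}(i), there is $P$ with $\cA P+Q_\Theta=0$. Put
$K=\cL^\top+\cN\Theta$.

\emph{Step 1.} We show that, for any pair $(x,i)$,
\begin{equation}\label{needle}
V^0(x,i)=\ip{P(i)x}{x}\quad\Longrightarrow\quad
\cN(i)\ge0\ \text{ and }\ K(i)x=0 .
\end{equation}
Under this hypothesis, \eqref{identity0} gives $(\cN\nu+2KX,\nu)_i\ge0$ for all
$\nu\in\LF$. Take $\nu=w\mathbf 1_{[0,h]}$ with $w\in\R^m$ and $0<h\le1$. On
$[0,h]$ the state agrees with the state $\bar X$ for $h=1$, so
\[
\E_i\,\frac1h\int_0^h\ip{\cN(\alpha_t)w+2K(\alpha_t)\bar X(t)}{w}\,dt\ge0 .
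\]
The integrand is right-continuous, and its supremum in absolute value over
$[0,1]$ is integrable. Letting $h\downarrow0$ gives
$\ip{\cN(i)w}{w}+2\ip{K(i)x}{w}\ge0$ for all $w$. Replacing $w$ by $sw$,
$s\in\R$, proves \eqref{needle}.

\emph{Step 2.} Since $V^0(0,i)=0$, \eqref{needle} with $x=0$ shows that
$\cN\ge0$ in every regime. Now sum \eqref{identity0} over the optimal controls
$u_{ki}=\Theta X_{ki}+\nu_{ki}$. The term $[KX,\nu]$ vanishes by \eqref{orth},
so
\[
\sum_{k,i}V^0(e_k,i)=\sum_{k,i}\ip{P(i)e_k}{e_k}+[\cN\nu,\nu]
\ge\sum_{k,i}\ip{P(i)e_k}{e_k}.
\]
On the other hand, \eqref{identity0} with $\nu=0$ gives
$V^0(e_k,i)\le\ip{P(i)e_k}{e_k}$ for each $(k,i)$. All these inequalities must
therefore be equalities. By \eqref{needle}, $K(i)e_k=0$ for all $(k,i)$, that
is, $K=0$.
\end{proof}

\section{Equivalence of open-loop and closed-loop solvability}\label{sec:main}

The constrained CAREs for $P\in\cD(\Sn)$ are
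\begin{equation}\label{care}
\cM-\cL\cN^\dagger\cL^\top=0,\qquad \cL(I-\cN\cN^\dagger)=0,\qquad \cN\ge0 .
\end{equation}

\begin{definition}
A solution $P$ of \eqref{care} is \emph{static stabilizing} if
$-\cN^\dagger\cL^\top+(I-\cN^\dagger\cN)\Pi$ is a stabilizer for some
$\Pi\in\cD(\R^{m\times n})$.
\end{definition}

\begin{theorem}[Wu, Li and Zhang \cite{WLZ}]\label{thm:main}
In the setting of Section~\ref{sec:intro}, the following are equivalent.
\begin{enumerate}
\item[(i)] Problem (M-SLQ) is open-loop solvable.
\item[(ii)] Problem (M-SLQ) is closed-loop solvable.
\item[(iii)] The CAREs \eqref{care} have a static stabilizing solution $P$, and
the BSDE
\begin{equation}\label{eta}
\begin{aligned}
d\eta=-\big\{&(A^\top-\cL\cN^\dagger B^\top)\eta
+(C^\top-\cL\cN^\dagger D^\top)(\zeta+P\sigma)\\
&-\cL\cN^\dagger\rho+Pb+q\big\}\,dt+\zeta\,dW+\dN
\end{aligned}
\end{equation}
has an $L^2$-stable adapted solution for which the process \eqref{rho} satisfies
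\begin{equation}\label{range}
\widetilde\rho(t)\in\mathcal R(\cN(\alpha_t))\qquad\text{a.e., a.s.}
\end{equation}
\end{enumerate}
For any $P$ and $(\eta,\zeta,\mathbf z)$ as in (iii), the closed-loop optimal
strategies are exactly the pairs
\begin{equation}\label{strategy}
\widehat\Theta=-\cN^\dagger\cL^\top+(I-\cN^\dagger\cN)\Pi,\qquad
\widehat\nu=-\cN^\dagger\widetilde\rho+(I-\cN^\dagger\cN)\nu,
\end{equation}
where $\nu\in\LF(\R^m)$ and $\Pi\in\cD(\R^{m\times n})$ makes $\widehat\Theta$ a
stabilizer. Moreover,
\begin{equation}\label{value}
\begin{aligned}
V(x,i)={}&\ip{P(i)x}{x}+2\E_i\ip{\eta(0)}{x}\\
&+\E_i\int_0^\infty\big[\ip{P\sigma}{\sigma}+2\ip{\eta}{b}+2\ip{\zeta}{\sigma}
-\ip{\cN^\dagger\widetilde\rho}{\widetilde\rho}\big]dt .
\end{aligned}
\end{equation}
\end{theorem}

To prepare for the proof, we translate (iii) into the language of
Section~\ref{sec:open}. As $\cN$ is symmetric,
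$\cN\cN^\dagger=\cN^\dagger\cN$ is the orthogonal projection onto its range
\cite{Penrose}. Hence, for vectors or matrices $Y$ and $H$,
\begin{equation}\label{pinv}
\cN Y+H=0\iff \cN\cN^\dagger H=H\ \text{ and }\
Y=-\cN^\dagger H+(I-\cN^\dagger\cN)Y'\ \text{ for some }Y',
\end{equation}
and in the forward direction one may take $Y'=Y$.

\begin{lemma}\label{lem:alg}
An element $P\in\cD(\Sn)$ is a static stabilizing solution of \eqref{care} if
and only if \eqref{key} holds for some stabilizer $\Theta$. For such $P$ and
$\Theta$, a triple satisfying \eqref{range} solves \eqref{eta} if and only if it
solves \eqref{bsde} with the datum \eqref{phi}.
\end{lemma}

\begin{proof}
By \eqref{pinv}, $\cL^\top+\cN\Theta=0$ holds exactly when
$\cL(I-\cN\cN^\dagger)=0$ and
$\Theta=-\cN^\dagger\cL^\top+(I-\cN^\dagger\cN)\Pi$ for some $\Pi$. In that case
$\cL=-\Theta^\top\cN$, and \eqref{expand} becomes
\[
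\cA P+Q_\Theta=\cM-\Theta^\top\cN\Theta=\cM-\cL\cN^\dagger\cL^\top .
\]
This proves the first claim. The drivers of the two BSDEs are
$A^\top\eta+C^\top(\zeta+P\sigma)+Pb+q$ plus, respectively,
$-\cL\cN^\dagger\widetilde\rho=\Theta^\top\cN\cN^\dagger\widetilde\rho$ and
$\Theta^\top\widetilde\rho$. They agree under \eqref{range}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The implication (ii)$\Rightarrow$(i) holds by definition.

(i)$\Rightarrow$(iii). Take $\Theta$ and $P$ from Proposition~\ref{prop:key}. By
Lemma~\ref{lem:alg}, $P$ is a static stabilizing solution. By
Lemma~\ref{lem:bsde}, equation \eqref{bsde} with the datum \eqref{phi} has an
$L^2$-stable adapted solution. Since $K=0$, identity \eqref{identity} reads
\begin{equation}\label{reduced}
J(x,i;\Theta X+\nu)=\kappa(x,i)+(\cN\nu+2\widetilde\rho,\,\nu)_i .
\end{equation}
By (i) and Lemma~\ref{lem:adm}, for each $i$ the right side has a minimizer
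$\nu^*\in\LF$. Its derivative vanishes there, so $\cN\nu^*+\widetilde\rho=0$
a.e., $\mathbb P_i$-a.s. As $i$ is arbitrary, \eqref{range} holds. By
Lemma~\ref{lem:alg}, the triple also solves \eqref{eta}.

(iii)$\Rightarrow$(ii). Let $P$ and $(\eta,\zeta,\mathbf z)$ be as in (iii), and
choose $\Theta$ by Lemma~\ref{lem:alg}. Lemma~\ref{lem:cost} applies and gives
\eqref{reduced} again. Using \eqref{range}, we complete the square:
\begin{equation}\label{square}
J(x,i;\Theta X+\nu)=\kappa(x,i)-(\cN^\dagger\widetilde\rho,\widetilde\rho)_i
+\big(\cN(\nu+\cN^\dagger\widetilde\rho),\,\nu+\cN^\dagger\widetilde\rho\big)_i .
\end{equation}
By Lemma~\ref{lem:adm}, this covers all admissible controls. Since $\cN\ge0$,
the strategy $(\Theta,-\cN^\dagger\widetilde\rho)$ is optimal and \eqref{value}
holds.

It remains to prove \eqref{strategy}. By \eqref{square}, an admissible control
$u=\Theta X+\nu$ is optimal if and only if $\cN\nu+\widetilde\rho=0$, that is,
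$\cN u+\cL^\top X+\widetilde\rho=0$. So a closed-loop strategy
$(\widehat\Theta,\widehat\nu)$, with states
$\widehat X_x=X_{\widehat\Theta}(\cdot;x,i,\widehat\nu)$, is optimal if and only
if, for all $(x,i)$,
\begin{equation}\label{stationary}
(\cN\widehat\Theta+\cL^\top)\widehat X_x+\cN\widehat\nu+\widetilde\rho=0
\qquad\text{a.e., $\mathbb P_i$-a.s.}
\end{equation}
If this holds, the right-continuous process
$(\cN\widehat\Theta+\cL^\top)(\widehat X_x-\widehat X_0)$ vanishes a.e. It
therefore vanishes at $t=0$, where its value is
$(\cN\widehat\Theta+\cL^\top)(i)x$. Thus \eqref{stationary} holds for all
$(x,i)$ exactly when
\[
\cN\widehat\Theta+\cL^\top=0\qquad\text{and}\qquad
\cN\widehat\nu+\widetilde\rho=0 .
\]
By \eqref{pinv} and Lemma~\ref{lem:adm}, the strategies satisfying these two
equations are those in \eqref{strategy}.
\end{proof}

\begin{remark}
In \cite{WLZ} the chain is irreducible and the system is assumed to be
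$L^2$-stabilizable. We did not use irreducibility. Stabilizability need not be
assumed either, since each of (i)--(iii) implies it. In fact,
Proposition~\ref{prop:fit} shows that a stabilizer exists as soon as all the
sets $\Uad^0(e_k,i)$ are nonempty. In \cite{SY,WLZ} this fact is obtained from
a differential Riccati equation. For a single regime, Sun, Yuan and Zuo
\cite{SYuZ} extend it to individual initial states.
\end{remark}

\section{An example}\label{sec:ex}

When $\cN$ is singular, the gain $-\cN^\dagger\cL^\top$ need not stabilize. The
following homogeneous example shows how the projection supplies the missing
matrix $\Pi$. Let $L=n=1$, $m=2$, and
\[
dX=(u_1+u_2)\,dt,\qquad J^0=\E\int_0^\infty u_1(t)^2\,dt .
\]
Then $P=0$ solves \eqref{care}, with $\cL=0$ and
$\cN=\operatorname{diag}(1,0)$. The gain $-\cN^\dagger\cL^\top=0$ is not a
stabilizer. The optimal controls are the admissible controls with $u_1=0$, and
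they need not be in feedback form. Take any one of them for $x=1$, with state
$X$. From $d(X^2)=2Xu_2\,dt$ we get $(X,u_2)_1=-\frac12$, so the projection in
Proposition~\ref{prop:fit} gives
\[
\Theta=\Big(0,\ -\frac{1}{2\|X\|_1^2}\Big)^{\!\top}.
\]
This gain stabilizes and has zero cost, whichever optimal control was chosen.

\end{document}
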